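# Compressed Learning in an Unknown Basis Is Hard: A Sharp Margin Threshold under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether compressed sensing preserves *efficient* learnability when the data are $k$-sparse in an unknown orthonormal basis. Assuming that Learning with Errors (LWE) is subexponentially hard for circuits, we show that it does not. Let the dimension $n$ be polynomial in $k$ and at least $k^3$. We construct sparse, linearly separable data with margin $k^{-1/2-\delta}$, for any fixed $\delta>0$, on which no polynomial-time learner has a constant advantage over guessing. This holds for every sensing matrix with $k\,\mathrm{polylog}\,k$ rows that is chosen independently of the data and read to polylogarithmically many bits. The exponent $1/2$ is optimal, because at margin $k^{-1/2}$ random projection succeeds even for dense data. With Gaussian measurements, the same tasks are learnable in polynomial time if the basis is known, and from polynomially many examples if time is unbounded. For bases with condition number $1+o(1)$, the hardness extends to nonlinear encoders learned from unlabeled data. Finally, with no hardness assumption, we show that a statistical query learner with a fixed polynomial budget needs $k^{1+\Omega(1)}$ measurements of this precision.

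## 1 Introduction

A sensor is often built before anyone knows what will be asked of its output. Compressed sensing suits this situation. A random matrix with $O(k\log n)$ rows retains all the information in a $k$-sparse vector of $\mathbb R^n$, and it can be drawn without knowing the basis in which the vector is sparse [2, 3]. The basis is needed only for recovery.

Calderbank, Jafarpour and Schapire [1] proposed to omit recovery and to train a classifier on the measurements, so that the basis is never needed. For data in the unit ball and a matrix with restricted isometry constant $\epsilon$, they proved that the soft margin SVM competes with any data domain classifier $w_0$, up to an excess hinge loss $O(\|w_0\|\sqrt\epsilon)$ and a sampling error. They called this property universality. They also suggested that a large distortion could be repaired by more computation, for instance by boosting.

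The term $\|w_0\|\sqrt\epsilon$ does not shrink as examples accumulate, and it makes the bound vacuous at small margins. Yet small margins are where sparsity should matter. Data with margin $\gamma$, sparse or not, can already be projected to $\tilde O(\gamma^{-2})$ dimensions [4, 5]. Sparsity promises $\tilde O(k)$ measurements at *every* inverse polynomial margin. Can an efficient learner collect on that promise without being told the basis?

In this paper we show that it cannot, under subexponential LWE. Take $n=k^3$, $m=\lceil k\log^2k\rceil$ measurements of polylogarithmic precision, and margin $\gamma=k^{-\kappa}$. Then compressed learning is possible in polynomial time **if and only if $\kappa\le 1/2$**. Without the time limit it is possible for every $\kappa$. So at the compressed sensing rate, and in the worst case, sparsity in an unknown basis does not improve on the margin exponent that random projection gives for dense data. The lower bound covers arbitrary hypotheses and weak learning, so kernels, boosting and neural networks do not avoid it.

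The proof exhibits vectors that are sparse but look dense. We attach a long pseudorandom string to a short public feature vector. Nearly every bit of the string is a secret linear function of the features, so a small secret rotation turns nearly all these bits into zeros. To an efficient observer the string still looks random, and a short sketch says little about it.

Earlier lower bounds concern restricted predictors or other objectives. Garg, Kleinberg and Peng [6] show that reading all coordinates of all bounded $k$-sparse vectors by *linear* probes needs about $k^2$ dimensions. Gleichman and Eldar [7] show that the basis is in general not identifiable from compressed data. Tillmann [8] proves that finding a sparsest dictionary is NP-hard. Our result differs in three ways. First, the learner only has to predict a label. Second, the data are exactly sparse in an exactly orthonormal basis. Third, the lower bound meets an upper bound. On the algorithmic side, exact dictionary recovery is known for random coefficients [9]. For arbitrary coefficients, Bhaskara and Tai [10] give an approximation whose sparsity grows polynomially with the inverse accuracy.

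Several ingredients are borrowed. Lemma 4.1 is a quantitative version of interpolating a symmetric function near its mean. Alman and Williams used this device for probabilistic polynomials and matrix non-rigidity [11, 12], and it also underlies hardness results for noisy halfspaces [13, 14, 15]. Rounding LWE samples to get pseudorandom bits comes from [16], and the incompressibility of pseudorandom strings goes back to Yao [17]. The new steps are the passage from many non-rigid pseudorandom functions to sparsity in an orthonormal basis, and the proof that measurement hides this basis all the way up to margin $k^{-1/2-\delta}$.

Section 2 fixes the model and the assumption. Section 3 states the main theorem and the matching positive results. Section 4 builds the sparse data, and Section 5 proves the main theorem. Section 6 treats learned encoders. Section 7 gives polynomial gaps in the number of measurements, and Section 8 concludes.

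## 2 Notations

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and asymptotic notation refers to $k\to\infty$.

**Definition 1.** A distribution $\mathcal D$ on $\mathbb R^n\times\{\pm1\}$ is a *$(k,\gamma)$-task* if there are an orthogonal matrix $\Psi$ and a unit vector $w$ such that, almost surely,
$$\|x\|\le1,\qquad \|\Psi^{-1}x\|_0\le k,\qquad y\,w^\top x\ge\gamma .$$

In particular $w/\gamma$ has zero hinge loss in the data domain.

Let $A$ be a real $m\times n$ matrix with $m\le n$. Measurements have *precision* $p\ge1$: the map $Q$ clips each coordinate to $[-2^p,2^p]$ and rounds it down to a multiple of $2^{-p}$. Thus $Q(Ax)$ is described by at most $4mp$ bits.

A *learner of size $T$* is a Boolean circuit of size $T$, which may depend on $A$ in any way. It receives $M\le T$ independent labeled examples $(Q(Ax),y)$ and one unlabeled test point $Q(Ax)$, and it predicts the test label. Its *error* is the probability of a wrong prediction. If the task is random, this probability includes the choice of the task. Lower bounds for circuits also apply to randomized algorithms, by fixing their coins.

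### 2.1 Counting Generators

An LWE sample [18] with secret $u\in\mathbb Z_q^\lambda$ is a pair $(a,\,u^\top a+e \bmod q)$. Here $u$ and $a$ are uniform, and $e$ is a discrete Gaussian of width $\lambda$. We use only that $\mathbf E|e|\le\lambda$.

**Assumption 1 (Subexponential LWE).** There is $\beta\in(1/2,1)$ such that the following holds for every constant $c\ge2$ and all large $\lambda$. If $q$ is the least power of two with $q\ge\lambda^c$, then no circuit of size $2^{\lambda^\beta}$ distinguishes LWE samples from uniform samples with advantage more than $2^{-\lambda^\beta}$.

Assumptions of this form are used in [14, 15], and [14] takes it for every $\beta<1$. Ours is stated for circuits. We use it through the following notion.

**Definition 2.** A *counting generator* with parameters $(K,t,J,\tau)$ consists of

- an input distribution $\mu$ on $[t]^K$;
- a random key $v=(v_1,\dots,v_K)$, where $v_i:[t]\to\{0,1\}^J$;
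- a fixed function $g$ and a random function $\tilde g$, both from $\mathbb Z^J$ to $\{\pm1\}$.

Put $X_v(a)=\sum_i v_i(a_i)\in\mathbb Z^J$. The output on input $a$ is $\tilde g(X_v(a))$, with a fresh independent $\tilde g$ at each call. For every $a$ in the support of $\mu$, we require that the $KJ$ bits of $v_1(a_1),\dots,v_K(a_K)$ be independent and uniform, and that
$$\Pr[\tilde g(X_v(a))\ne g(X_v(a))]\le\tau .$$
The generator is *$S$-secure* if no circuit of size $S$, given independent inputs from $\mu$, distinguishes their outputs under one random key from uniform signs with advantage more than $1/S$.

**Lemma 2.1.** *Under Assumption 1, there is a counting generator with parameters $(\lambda,q,\log_2q,2\lambda/q)$ that is $2^{\lambda^\beta}/\lambda^{O(1)}$-secure.*

**Proof.** Let $\mu$ be uniform on $\mathbb Z_q^\lambda$. Draw $u,u'\in\mathbb Z_q^\lambda$ uniformly, and let $v_i(a_i)$ be the binary digits of $u_ia_i+u_i' \bmod q$. The shifts $u_i'$ make these digits independent and uniform for every $a$.

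Let $\mathrm{hf}(z)=1$ if $z\bmod q<q/2$, and $\mathrm{hf}(z)=-1$ otherwise. Set
$$g(X)=\mathrm{hf}\Big(\sum_j2^{j-1}X_j\Big),\qquad \tilde g(X)=\mathrm{hf}\Big(e+\sum_j2^{j-1}X_j\Big).$$
Adding $e$ changes $\mathrm{hf}$ on at most $2|e|$ residues, which gives the bound on $\tau$. The output is $\mathrm{hf}(u^\top a+e+\sum_iu_i')$. It is computed from an LWE sample with $\lambda^{O(1)}$ gates, and the same computation turns a uniform sample into a uniform sign. ∎

## 3 Compressed Learning in an Unknown Basis

The following theorem is our main result. It is proved in Section 5.

**Theorem 3.1 (Hardness of Compressed Learning).** *Suppose Assumption 1 holds. Fix $c\ge3$ and $\delta>0$, and let*
$$k^3\le n\le k^c,\qquad m\le k\log^ck,\qquad p\le\log^ck,\qquad \gamma=k^{-1/2-\delta}.$$
*There is a random $(k,\gamma)$-task in $\mathbb R^n$ such that, for every fixed $C$ and every $m\times n$ matrix $A$, every learner of size $k^C$ has error at least $1/2-o(1)$.*

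Neither the random task nor the $o(1)$ term depends on $A$. Hence the theorem covers every random sensing matrix that is independent of the data. The next proposition shows that the small margin, the unknown basis and the time limit are all needed. Parts (a) and (b) are known [2–5].

**Proposition 3.2.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $C_0$ be a large absolute constant, and let $p\ge C_0\log(2n/\gamma)$. Every $(k,\gamma)$-task can be learned with error at most $0.01$, on average over $A$,*

*(a) in polynomial time, if $m\ge C_0\gamma^{-2}\log(2/\gamma)$;*

*(b) in polynomial time, if $m\ge C_0k\log(en/k)$ and $\Psi$ is known;*

*(c) from $O(n^2\log(2n/\gamma))$ examples and in unbounded time, if $m\ge C_0k\log(en/k)$.*

**Proof.** (a) Draw $M$ examples, where $M$ is a large multiple of $\gamma^{-2}$. By the Johnson–Lindenstrauss lemma, with probability $0.999$ we have $\|Aw\|\le2$, and all the examples satisfy $\|Ax\|\le2$ and $y(Aw)^\top Ax\ge3\gamma/4$. After rounding, the margin is still $\Omega(\gamma)$. The perceptron then makes $O(\gamma^{-2})$ mistakes, so its hypothesis at a random time has the required error.

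(b) With probability $0.999$, we have $\|A\|\le3\sqrt n$, and $A\Psi$ has the restricted isometry property of order $4k$ with a small constant [3]. Then no clipping occurs, and $\ell_1$ minimization recovers every $x$ to within $\gamma/2$ [2]. Run the perceptron on the recovered vectors.

(c) Work on the same event. Let $\Psi'$ range over a $\gamma/(100\sqrt n)$-net of the orthogonal group, and $w'$ over a $\gamma/2$-net of the sphere. The hypothesis $(\Psi',w')$ finds a $k$-sparse $\hat s$ in the unit ball minimizing $\|A\Psi'\hat s-Q(Ax)\|$, and predicts $\mathrm{sign}(w'^\top\hat s)$.

Take the net points closest to $\Psi$ and $\Psi^\top w$, and write $x=\Psi s$. Both $\|A(\Psi'-\Psi)\|$ and the rounding error are at most $0.03\gamma$. Hence the minimum is at most $0.06\gamma$, and $\|A\Psi(\hat s-s)\|\le0.12\gamma$. The restricted isometry property gives $\|\hat s-s\|\le\gamma/4$, so this hypothesis never errs. There are $(2n/\gamma)^{O(n^2)}$ hypotheses. By a union bound, any hypothesis consistent with the sample suffices. ∎

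**Corollary 3.3 (Sharp Threshold).** *Suppose Assumption 1 holds. Let $n=k^3$, $m=\lceil k\log^2k\rceil$, $p=\lceil\log^2k\rceil$, and fix $\kappa>0$. There are a random sensing matrix and a polynomial-size learner with error at most $0.01$ on all $(k,k^{-\kappa})$-tasks, for all large $k$, if and only if $\kappa\le1/2$.*

This is consistent with the theorem of [1], whose bound is vacuous on our tasks. It shows that no polynomial-time learner can remove the distortion term from that bound. Figure 1 outlines the proof.

> exactly sparse data in a secret orthonormal basis
>
> ↓ rotation (Lemma 4.2)
>
> public features, a pseudorandom string, and a small block that depends on the keys
>
> ↓ coupling (Lemma 5.1)
>
> a linear sketch whose matrix is independent of almost all keys
>
> ↓ security (Lemma 5.3)
>
> a short sketch of a long random string

*Figure 1: The chain of comparisons. The label is one bit of the string.*

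## 4 Sparse Representations of Pseudorandom Vectors

In this section we build the hard task. Fix a counting generator and an integer $h\ge1$ with $d=2hJ\le K$. Define
$$\Lambda=(22Kt/h)^d,\qquad \eta=\tau+2Je^{-2h^2/K},\qquad N=\binom Kd t^d. \tag{1}$$
Since $d\ge2h$, we have $N\le(eKt/d)^d\le\Lambda/16$. Also $K$, $t$ and $(K+1)^J$ are at most $\Lambda$.

The feature vector $\phi(a)\in\mathbb R^N$ has one coordinate for each set $I\subseteq[K]$ of size $d$ and each string in $[t]^I$. That coordinate equals $\frac12\binom Kd^{-1/2}$ if $a$ agrees with the string on $I$, and equals zero otherwise. Thus $\|\phi(a)\|=1/2$, and $\phi$ does not depend on the key.

We first show that the output of the generator is usually *exactly* linear in $\phi(a)$.

**Lemma 4.1.** *For each key $v$ there is $\ell_v\in\mathbb R^N$ with $\|\ell_v\|\le\Lambda^2$ such that, for every $a$ in the support of $\mu$,*
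$$\Pr_{v,\tilde g}\big[\tilde g(X_v(a))\ne\ell_v^\top\phi(a)\big]\le\eta .$$

**Proof.** Let $\xi=\lceil K/2\rceil-h$, and let $\Delta^\nu$ denote the mixed forward difference of order $\nu$. The Newton polynomial
$$P(X)=\sum_{\nu\in\{0,\dots,2h\}^J}(\Delta^\nu g)(\xi,\dots,\xi)\prod_{j=1}^J\binom{X_j-\xi}{\nu_j}$$
has degree at most $d$ and agrees with $g$ on $\{\xi,\dots,\xi+2h\}^J$. Each coordinate of $X_v(a)$ is binomial with parameters $K$ and $1/2$. By Hoeffding's inequality, $X_v(a)$ leaves this box with probability at most $2Je^{-2h^2/K}$. It remains to write $f(a)=P(X_v(a))$ as $\ell_v^\top\phi(a)$.

We have $|\Delta^\nu g|\le2^{\nu_1+\dots+\nu_J}$. On $[0,K]^J$, the $j$-th binomial coefficient has absolute value at most $(2K)^{\nu_j}/\nu_j!$. Hence, for all $a\in[t]^K$,
$$|f(a)|\le\Big(\sum_{i=0}^{2h}\frac{(4K)^i}{i!}\Big)^J\le(2eK/h)^d .$$

Let $a^I$ be $a$ with the coordinates outside $I$ reset to $1$, and put
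$$f_I(a)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f(a^{I'}).$$
Then $f=\sum_If_I$ by Möbius inversion, and $f_I$ depends only on the coordinates in $I$. The function $f$ is a sum of functions of at most $d$ coordinates, so $f_I=0$ for $|I|>d$. For the other sets, $|f_I|\le2^d\max|f|$.

Assign each of these sets to a superset of size $d$. Each superset receives at most $2^d$ sets. So $f$ is a combination of the $N$ indicator functions with coefficients of absolute value at most $(8eK/h)^d\le\Lambda$. Accounting for the scaling of $\phi$ gives $\|\ell_v\|\le2N\Lambda\le\Lambda^2$. ∎

Subtracting these linear functions from the outputs gives a sparse vector. Subtraction is a shear, however, and we need a rotation. The next lemma obtains one by adding only $N$ coordinates.

**Lemma 4.2.** *Let $B\in\mathbb R^{R\times N}$ with $\|B\|\le1/2$. For $\phi\in\mathbb R^N$ and $z\in\mathbb R^R$, define*
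$$V(\phi,z)=\big(\phi,\ z,\ \sqrt2B^\top z\big),$$
$$U(\phi,z)=\Big(z-B\phi,\ \ \tfrac1{\sqrt2}\phi+\sqrt2B^\top z,\ \ \big(\tfrac12I-B^\top B\big)^{1/2}\phi\Big).$$
*There is an orthogonal matrix $W$ of order $R+2N$ with $V=WU$.*

**Proof.** The squared norms of the three blocks of $U$ are
$$\|z\|^2-2z^\top B\phi+\|B\phi\|^2,\qquad \tfrac12\|\phi\|^2+2z^\top B\phi+2\|B^\top z\|^2,\qquad \tfrac12\|\phi\|^2-\|B\phi\|^2 .$$
They add up to $\|V(\phi,z)\|^2$. So $U(\phi,z)\mapsto V(\phi,z)$ is a well-defined linear isometry between two subspaces of $\mathbb R^{R+2N}$. It extends to an orthogonal map. ∎

We now define the task. Suppose an integer $R$ satisfies
$$\Lambda\le k\le R,\quad R\eta\le k/12,\quad \gamma\sqrt R\,\Lambda^3\to0,\quad mp=o(R),\quad R^2=o(n). \tag{2}$$

Draw independently $R$ keys $v^1,\dots,v^R$, a uniform index $\rho\in[R]$, and a Haar orthogonal matrix $\Gamma$ of order $n$. Write $\ell_r=\ell_{v^r}$, and let $L$ be the matrix with rows $\ell_r^\top$.

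A *record* is a pair $(a,Y)$, where $a\sim\mu$ and $Y_r$ is the output of the generator on $a$ under key $v^r$. It determines the example
$$x(a,Y)=\Gamma\big(\phi(a),\ \gamma Y,\ \sqrt2\gamma^2L^\top Y,\ 0\big),\qquad y=Y_\rho. \tag{3}$$
The record is *good* if $Y-L\phi(a)$ has at most $k/2$ nonzero entries.

Given the keys, $\rho$ and $\Gamma$, let $\mathcal D'$ be the law of (3). Let $\mathcal D$ be its law conditioned on the record being good. If good records have probability zero, let $\mathcal D$ be any $(k,\gamma)$-task.

**Theorem 4.3.** *Under (2), for large $k$, the distribution $\mathcal D$ is always a $(k,\gamma)$-task. Its expected total variation distance from $\mathcal D'$ is at most $2^{-k/2}$.*

**Proof.** Put $B=\gamma L$. Then $\|B\|\le\gamma\sqrt R\Lambda^2\to0$, so Lemma 4.2 applies. With $\Psi=\Gamma(W\oplus I)$ we get
$$x=\Psi\big(U(\phi(a),\gamma Y),\,0\big).$$
The first block of $U$ is $\gamma(Y-L\phi(a))$. A good record therefore gives at most $k/2+2N\le k$ nonzero coefficients. Moreover $\|x\|^2\le\frac14+\frac32\gamma^2R\le1$. The unit vector $w=\Gamma e_{N+\rho}$ satisfies $y\,w^\top x=\gamma$.

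For a fixed $a$, the events $Y_r\ne\ell_r^\top\phi(a)$ are independent over the choice of keys and noise. By Lemma 4.1 their expected number is at most $k/12$. By Chernoff's bound, a record is bad with probability at most $2^{-k/2}$, on average over the keys. ∎

## 5 Compressed Learning Is Hard

The third block of (3) depends on the keys, so a distinguisher for the generator cannot compute it. A learner with many examples might also use it to find the keys. We show that after measurement this block exposes only a vanishing fraction of the keys, and leaves the others exactly hidden.

We use a theorem of Jiang and Ma [19, Theorem 1]: *if $mn_0=o(n)$, then $\sqrt n$ times an $m\times n_0$ corner of a Haar orthogonal matrix of order $n$ is within total variation distance $o(1)$ of a matrix of independent standard Gaussians.*

**Lemma 5.1.** *Assume (2) and fix $A$. The keys, $\rho$ and $\Gamma$ can be coupled with a tuple*
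$$\Omega=\big(Z_1,Z_2,\mathcal E,(v^r)_{r\in\mathcal E}\big),$$
*where $Z_1,Z_2$ are real matrices and $\mathcal E\subseteq[R]$, such that:*

1. *$\mathbf E|\mathcal E|=o(R)$.*
2. *Given $\Omega$, the index $\rho$ and the keys $v^r$ with $r\notin\mathcal E$ are independent and have their original laws.*
3. *With probability $1-o(1)$, we have $Ax(a,Y)=Z_1\phi(a)+Z_2Y$ for all $(a,Y)$.*

*The $o(\cdot)$ terms do not depend on $A$.*

**Proof.** Write $A=(AA^\top)^{1/2}A'$, where $A'$ has orthonormal rows. Then $A'\Gamma$ is distributed as $m$ rows of a Haar matrix. Only its first $R+2N$ columns act on (3), and $m(R+2N)=o(n)$.

Couple these columns with $G/\sqrt n$ so that they agree with probability $1-o(1)$. Here $G=(G_1,G_2,G_3)$ is standard Gaussian, is independent of the keys and $\rho$, and has blocks of widths $N,R,N$. Put $A_0=(AA^\top/n)^{1/2}$. Property 3 then holds with
$$Z_1=A_0G_1,\qquad Z_2=\gamma A_0H,\qquad H=G_2+\sqrt2\gamma G_3L^\top .$$

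Condition on $G_1$ and $G_3$. Since $m,N\le R$, we have $\|G_3\|\le3\sqrt R$ except with probability $e^{-R/2}$. In the exceptional case set $\mathcal E=[R]$.

Otherwise, note that the pairs $(v^r,H_r)$ are independent over $r$, where $H_r$ is column $r$ of $H$. Given $v^r$, this column is Gaussian with identity covariance and mean $\theta_r=\sqrt2\gamma G_3\ell_r$. The mean lies in the range of $G_3$, which has dimension at most $N$. Its norm is at most $\zeta=5\gamma\sqrt R\Lambda^2$.

Let $\Pi$ be the orthogonal projection onto that range, and let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Whatever the key is, the density of $H_r$ satisfies
$$\varphi(z)\,e^{\theta_r^\top z-\|\theta_r\|^2/2}\ \ge\ \varphi(z)\,e^{-\zeta\|\Pi z\|-\zeta^2/2}\ =:\ \varphi_0(z).$$
Write $\int\varphi_0=1-\varepsilon$. Using $e^{-s}\ge1-s$ and (2),
$$\varepsilon\le\zeta\sqrt N+\zeta^2/2=o(1).$$

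So the pair $(v^r,H_r)$ can be generated as follows. Put $r$ in $\mathcal E$ with probability $\varepsilon$, independently of the key. If $r\notin\mathcal E$, draw $H_r$ from $\varphi_0/(1-\varepsilon)$ without looking at the key. If $r\in\mathcal E$, draw $H_r$ from $(\varphi(\cdot-\theta_r)-\varphi_0)/\varepsilon$. This gives the correct joint law. Neither $\rho$ nor any key outside $\mathcal E$ is used in generating $\Omega$, which proves properties 1 and 2. ∎

The matrices $Z_1,Z_2$ are real. They can still be built into a Boolean circuit with no approximation error.

**Lemma 5.2.** *For any real $Z_1,Z_2$, the map $(a,Y)\mapsto Q(Z_1\phi(a)+Z_2Y)$ has a circuit of size $(mpR\Lambda)^{O(1)}$.*

**Proof.** The vector $\phi(a)$ is a fixed multiple of a zero-one vector that is computable with $\Lambda^{O(1)}$ gates. So each output coordinate is a clipped and rounded real linear form on $\{0,\pm1\}^{N+R}$. The coefficient vectors that give the same output at all these points are the solutions of a system of strict and weak linear inequalities. The system is feasible and has integer data of $O(p)$ bits. It therefore has a rational solution of bit length polynomial in $N+R$ and $p$, however many inequalities there are [20, Chapter 10]. Use that solution in the circuit. ∎

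The next lemma is the hybrid argument. It says that a short description of a record is useless for predicting most of its bits.

**Lemma 5.3.** *There is an absolute constant $c_0$ with the following property. Fix $\mathcal E\subseteq[R]$ and the keys in $\mathcal E$. Draw the other keys at random, and then draw records $(a^j,Y^j)$ for $j=0,\dots,M$, where $M\ge1$.*

*Let $C_1,\dots,C_R$ be circuits of size $T'$ that take the records as input and output a sign. Suppose they all depend on $Y^0$ only through one common $b$-bit function of the records. If the generator is $(T'MR\Lambda)^{c_0}$-secure, then for uniform $\rho$,*
$$\Pr[C_\rho=Y^0_\rho]\le\frac12+\frac{|\mathcal E|+1}R+\sqrt{\frac bR}.$$

**Proof.** Fix $\rho$. For one $r\notin\mathcal E$ at a time, replace $Y_r^0,\dots,Y_r^M$ by independent uniform signs.

The change in $\Pr[C_\rho=Y^0_\rho]$ at one step is the advantage of a distinguisher for the generator. The distinguisher places its challenge in position $r$, fills in the other positions, and tests whether $C_\rho=Y^0_\rho$. By averaging, we may hardwire the other keys, their noise functions and the uniform signs. Each key is a table of $KtJ$ bits, and each noise function is a table of $(K+1)^J$ signs. So the distinguisher has size $(T'MR\Lambda)^{O(1)}$. For large $c_0$ each step costs at most $R^{-2}$, and all steps together cost at most $1/R$.

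In the last hybrid, condition on everything except the uniform signs $(Y_r^0)_{r\notin\mathcal E}$. The vector $(C_r)_{r\notin\mathcal E}$ then takes at most $2^b$ values. The inner product of the signs with any one of these values is subgaussian with variance parameter at most $R$. The standard bound for the maximum of subgaussian variables gives
$$\mathbf E\sum_{r\notin\mathcal E}C_rY_r^0\le\sqrt{2Rb\log2}. \tag{4}$$
Since $\Pr[C_r=Y_r^0]=\frac12+\frac12\mathbf E\,C_rY^0_r$, averaging over $r$ finishes the proof. ∎

**Proof of Theorem 3.1.** Choose $\sigma$ with $1/\beta<\sigma<2$, and set
$$\lambda=\lceil\log^\sigma k\rceil,\qquad h=\lceil\sqrt\lambda\log\lambda\rceil,\qquad R=\lceil k\log^{2c+1}k\rceil .$$
Use the generator of Lemma 2.1, with $q$ the least power of two that is at least $\lambda^{2c+3}$. Then $d=O(\sqrt\lambda\log^2\lambda)\le K$, and
$$\log\Lambda=O(\sqrt\lambda\log^3\lambda)=o(\log k),\qquad \eta=O(\lambda^{-2c-2})=O(\log^{-2c-2}k).$$
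Hence $\Lambda=k^{o(1)}$, $R\eta=o(k)$, and $\gamma\sqrt R\Lambda^3=k^{-\delta+o(1)}$. Also $mp\le k\log^{2c}k=o(R)$ and $R^2=o(n)$. So (2) holds. Since $\sigma\beta>1$, the generator is $k^{\omega(1)}$-secure.

Let $\mathcal D$ be the task of Theorem 4.3. Fix $A$ and a learner of size $k^C$. Replacing $\mathcal D$ by $\mathcal D'$ changes its error by at most $(k^C+1)2^{-k/2}$. Replacing each $Ax(a,Y)$ by $Z_1\phi(a)+Z_2Y$ changes it by $o(1)$, by Lemma 5.1.

Now condition on $\Omega$. Let record $0$ be the test record. Let $C_r$ compute the rounded measurements, give training example $j$ the label $Y^j_r$, and run the learner. By Lemma 5.2, $C_r$ has size $k^{O(1)}$. It depends on $Y^0$ only through $Q(Z_1\phi(a^0)+Z_2Y^0)$. This string has at most $4mp$ bits and is the same for every $r$.

By property 2 of Lemma 5.1, we may apply Lemma 5.3. Averaging over $\Omega$, the learner is correct with probability at most
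$$\frac12+\frac{\mathbf E|\mathcal E|+1}R+\sqrt{\frac{4mp}R}+o(1)=\frac12+o(1).\qquad∎$$

## 6 Learned and Nonlinear Measurements

One might hope to escape Theorem 3.1 by learning the sensing method from data, a direction also raised in [1]. If the basis is only required to be nearly orthonormal, this fails for every efficient method that fixes its encoder before seeing labels.

A *learned scheme* is a pair of circuits. The encoder receives the uncompressed training points without their labels, together with the test point, and outputs $b$ bits. The predictor receives these bits, the uncompressed labeled training set, and even the true classifier $w$. The data below have only four possible coordinate values, so the circuits can be given them exactly.

**Theorem 6.1.** *Suppose Assumption 1 holds, and let $c,\delta,n,\gamma$ be as in Theorem 3.1. There is a random distribution that satisfies Definition 1 with a basis $\Psi$ of condition number $1+o(1)$ in place of an orthogonal one, and on which every polynomial-size learned scheme with $b\le k\log^ck$ has error at least $1/2-o(1)$.*

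**Proof.** Keep the parameters of the preceding proof, and replace (3) by
$$x=(\phi(a),\gamma Y,0),\qquad y=Y_\rho,\qquad w=e_{N+\rho}.$$
Then $x=\Psi s$, where
$$\Psi=\begin{pmatrix}I&0\\ \gamma L&I\end{pmatrix}\oplus I,\qquad s=\big(\phi(a),\ \gamma(Y-L\phi(a)),\ 0\big).$$
We have $\|\Psi-I\|=\gamma\|L\|=o(1)$, and $s$ is $k$-sparse for good records. Conditioning on good records changes the error by $o(1)$, as before. The encoder's output is a $b$-bit function of the records that does not depend on $\rho$. Apply Lemma 5.3 with $\mathcal E=\emptyset$. ∎

This also limits dictionary learning. Suppose a polynomial-size decoder reconstructs $\hat x$ from the code and the unlabeled training set. Using the sign of $\hat x_{N+\rho}$ as the prediction, we see that a fraction $1/2-o(1)$ of the $R$ signs are wrong on average. Therefore
$$\mathbf E\|\hat x-x\|^2\ge(1/2-o(1))R\gamma^2\ge k^{-2\delta}.$$
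In particular, this bound applies to every efficiently learned dictionary of polynomial size, with an efficient encoder that uses $k\,\mathrm{polylog}\,k$ coefficients of polylogarithmic precision. The true basis represents the data exactly with $k$ coefficients.

## 7 Polynomial Gaps

Under LWE, the noise rate $\tau$ limits our construction to polylogarithmic ratios $m/k$. Noiseless generators give a polynomial ratio against any fixed polynomial budget.

We first consider statistical query (SQ) learners [21]. Such a learner adaptively chooses functions $\psi$ with values in $[-1,1]$. For each one it receives $\mathbf E\,\psi(Q(Ax),y)$, up to an adversarial error bounded by the tolerance. It then outputs an arbitrary hypothesis. The next theorem needs no hardness assumption.

**Theorem 7.1.** *For $C\ge1$ and $0<\delta\le1/2$ there is $\alpha=\Omega\big(\delta^2/(C\log(2C/\delta))\big)$ with the following property. Let*
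$$n\ge k^3,\qquad m\le k^{1+\alpha},\qquad p\le k^\alpha,\qquad \gamma=k^{-1/2-\delta}.$$
*There is a random $(k,\gamma)$-task on which, for every $A$, every SQ learner making $k^C$ queries of tolerance $k^{-C}$ has error at least $1/2-o(1)$.*

**Proof.** Take $J=1$, uniform inputs, uniformly random tables $v_i$, and $\tilde g(X)=g(X)=(-1)^X$. Set
$$D=\Big\lceil\frac{32(2C+4)}\delta\Big\rceil,\quad t=22D,\quad h=\Big\lfloor\frac{\delta\log k}{16\log t}\Big\rfloor,\quad K=Dh,\quad \alpha=\frac{\delta}{32D\log t},$$
and $R=\lceil k^{1+3\alpha}\rceil$. Then $\Lambda=t^{4h}\le k^{\delta/4}$ and $\eta=2e^{-2h/D}=O(k^{-4\alpha})$, so (2) holds. For large $k$ we also have $t^{K/2}\ge k^{2C+3}$.

Use the task of Theorem 4.3 and the coupling of Lemma 5.1. At a cost $o(1)$, replace $Ax$ by $Z_1\phi(a)+Z_2Y$. Condition on $\Omega$, $\rho$ and the learner's coins. Let $\mathcal D_0$ be the law of an example whose bits $Y_r$, $r\notin\mathcal E$, are replaced by uniform signs.

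Write $F_v(a)=g(X_v(a))$. For $a\ne a'$ we have $\mathbf E_vF_v(a)F_v(a')=0$. Hence, for any function $\chi$ with $|\chi|\le1$ that does not depend on $v$,
$$\mathbf E_v\big(\mathbf E_a\,\chi(a)F_v(a)\big)^2\le t^{-K}.$$
For a fixed query, replacing one bit $Y_r$ by a uniform sign changes its expectation by a quantity of the form $\mathbf E_a\,\chi(a)F_{v^r}(a)$. Summing over $r\notin\mathcal E$,
$$\mathbf E\,\big|\mathbf E_{\mathcal D'}\psi-\mathbf E_{\mathcal D_0}\psi\big|\le Rt^{-K/2}. \tag{5}$$

Answer every query by its expectation under $\mathcal D_0$. The queries and the final hypothesis $f_\rho$ then do not depend on the keys outside $\mathcal E$. Count the correlation of $f_\rho$ with the label as one more query. By (5), Theorem 4.3 and Markov's inequality, the overall probability that some answer differs from its value under $\mathcal D$ by more than $k^{-C}$ is at most
$$(k^C+1)\,k^C\big(Rt^{-K/2}+2^{1-k/2}\big)=o(1).$$
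In that exceptional case, let the oracle answer truthfully instead.

It remains to bound the correlation under $\mathcal D_0$. The vector of predictions $(f_r)_{r\in[R]}$ is a function of at most $4mp$ bits. By (4), its average correlation with the corresponding labels is at most $|\mathcal E|/R+O(\sqrt{mp/R})$. This has expectation $o(1)$. ∎

For general circuits and much sparser data, we use Goldreich's generator [22] with the XOR-MAJ predicate. Weak pseudorandom functions of this kind are studied in [23]. The key is a uniform $u\in\{0,1\}^\lambda$, and an input is a uniform list of $2K$ distinct positions. The output is the parity of the first $K$ selected bits, added modulo two to the majority of the other $K$. Pairing the positions shows that this is a counting generator with parameters $(K,\lambda^2,2,0)$.

**Assumption 2.** There is $c_1>0$ such that this generator is $\lambda^{c_1K}$-secure for all large $K$ and all $\lambda\ge e^K$.

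**Theorem 7.2.** *Suppose Assumption 2 holds. For every $C\ge1$ there is $\alpha>0$ with the following property. Let*
$$\log^2n\le k\le\exp(\log^{1/3}n),\qquad m\le k^{1+\alpha},\qquad p\le k^\alpha,\qquad \gamma=1/n.$$
*There is a random $(k,\gamma)$-task on which, for every $A$, every learner of size $n^C$ has error at least $1/2-o(1)$.*

**Proof.** For a large integer $D$, set
$$h=\Big\lfloor\frac{\log k}{40\log(22D)}\Big\rfloor,\quad K=Dh,\quad \lambda=\lfloor n^{1/(160h)}\rfloor,\quad \alpha=\frac1{80D\log(22D)},$$
and $R=\lceil k^{1+3\alpha}\rceil$. Here $d=4h$. For large $k$,
$$\binom Kd\le k^{1/10},\qquad \Lambda\le n^{1/10},\qquad \eta=O(k^{-4\alpha}),\qquad \lambda\ge e^K,\qquad \lambda^{c_1K}\ge n^{c_1D/320}.$$

Now $N$ may exceed $k$, so we use the sparsity of $\phi(a)$ instead of Lemma 4.2. Let
$$x=\Gamma\big(\phi(a),\ 2\gamma(Y-L\phi(a)),\ 0\big),\qquad y=Y_\rho .$$
For good records, $x$ is $k$-sparse in the basis $\Gamma$ and has norm at most one. The vector $\Gamma(2\gamma\ell_\rho,e_\rho,0)$ has norm at most $2$, and its inner product with $x$ is $2\gamma y$. So conditioning on good records gives a $(k,\gamma)$-task. As in Theorem 4.3, the conditioning changes the error by at most $(n^C+1)2^{-k/2}=o(1)$.

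Since $m(N+R)=o(n)$, we may pass to Gaussian matrices as in Lemma 5.1. This gives
$$Ax=A_0\big((G_1-2\gamma G_2L)\phi(a)+2\gamma G_2Y\big).$$
Translating a standard Gaussian vector moves its law by at most half the length of the translation in total variation. So we may replace $G_1-2\gamma G_2L$ by $G_1$, at a cost of at most
$$\gamma\,\mathbf E\|G_2L\|_F\le\gamma\sqrt{mR}\,\Lambda^2=o(1).$$
The matrices are now independent of all the keys. Apply Lemmas 5.2 and 5.3 with $\mathcal E=\emptyset$. They require security $n^{O(C)}$, which holds when $D$ is large enough. Since $mp=o(R)$, the error is at least $1/2-o(1)$. ∎

Once $k\ge\log^{2/\alpha}n$, these values of $m$ and $p$ are well above what parts (b) and (c) of Proposition 3.2 require.

## 8 Conclusion

Random measurements preserve the information in sparse data in any fixed basis. Under subexponential LWE, an efficient learner cannot always use that information. With $k\,\mathrm{polylog}\,k$ measurements of polylogarithmic precision and $k^3\le n\le k^{O(1)}$, the best margin exponent it can guarantee is $1/2$, which random projection attains without any sparsity.

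The hard distributions are specially constructed. They show that a stronger positive theorem at this rate must assume more than sparsity and separability, and they do not show that natural signals are hard. Our proofs also use finite precision in an essential way. The main question left open is the converse of Section 7: for each fixed $\alpha>0$, do $k^{1+\alpha}\,\mathrm{polylog}\,n$ measurements allow polynomial-time learning at every inverse polynomial margin?

## References

[1] R. Calderbank, S. Jafarpour and R. Schapire. Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

[2] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[3] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

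[4] R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.

[5] M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.

[6] N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[7] S. Gleichman and Y. Eldar. Blind compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

[8] A. Tillmann. On the computational intractability of exact and approximate dictionary learning. *IEEE Signal Processing Letters*, 2015.

[9] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[10] A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. *COLT*, 2019.

[11] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. *FOCS*, 2015.

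[12] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[13] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[14] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

[15] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[16] A. Banerjee, C. Peikert and A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.

[17] A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

[19] T. Jiang and Y. Ma. Distances between random orthogonal matrices and independent normals. *Trans. Amer. Math. Soc.*, 2019. arXiv:1704.05205.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

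[21] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[22] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

[23] B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. *TCC*, 2016.
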